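# Stationarity and mixing of third order additive spline autoregression models cannot be tested consistently

Claude

*Autonomous unpublished manuscript*

**Abstract.** Oracle efficiency and confidence bands for additive autoregression are usually derived for stationary, geometrically mixing series. We show that neither property can be tested consistently, even with three lags, linear spline components with one known knot, and i.i.d. errors with a known density. The density may be any positive, bounded, continuous one with finite variance. As one coefficient of an explicit model runs through a Cantor set of measure zero, geometrically mixing and explosive models are both dense. Hence no test of stationarity is consistent at every parameter value, although the coefficient is consistently estimable. A two-parameter version contains stationary models whose mixing coefficients exceed any prescribed rate infinitely often. There, geometric mixing cannot be tested consistently even if stationarity is known.

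*AMS subject classifications:* primary 62M10, 62F03; secondary 60J05, 37E05.

*Keywords:* Baire category; Consistent test; Linear spline; Mixing; Threshold autoregression.

## 1. Introduction

Additive models allow a time series to be smoothed on several of its own lags at univariate rates. The nonlinear additive autoregression (NAAR) of Chen and Tsay [6] is

$$Y_t=c+\sum_{\gamma=1}^d m_\gamma(Y_{t-\gamma})+\varepsilon_t. \tag{1}$$

Wang and Yang [24] obtained oracally efficient estimators of the components, and Song and Yang [22] proposed a linear spline estimator with a simultaneous confidence band. Both papers assume a strictly stationary series with geometrically decaying $\alpha$-mixing coefficients; see Assumption (A2) of [22]. This is a condition on the unknown components, so one would like to check it from the data. That is too much to ask if the components are unrestricted beyond the range of the sample. It seems a modest request if they are linear splines, with finitely many coefficients.

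Several results support this expectation. For one lag and one knot, Petruccelli and Woolford [20] found the ergodicity region explicitly. For higher orders, Chan and Tong [5] derived geometric ergodicity from the stability of the skeleton, that is, the recursion without errors. Duffy, Mavroeidis and Wycherley [10] give computable sufficient conditions of this kind for a class containing all one-knot models with a common knot. For a related Poisson model, the classification is almost complete with two lags and partial with three [8]. Caner and Hansen [4] developed unit root tests for threshold models, and strict stationarity tests are available for GARCH(1,1) and first order double autoregressive models [11,12].

The known negative results are of other kinds. Those of Müller [18] and Ryabko [21] concern infinite-dimensional classes of processes. Those of Blondel et al. [2] and Baeumer and Kresin [1] show that no algorithm decides the stability of certain multivariate systems from their coefficients. Undecidability does not exclude a test whose error probability tends to zero.

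We prove that the expectation fails at order three, for i.i.d. errors with any positive, bounded, continuous density of finite variance.

* In an explicit model with one unknown coefficient, no test of stationarity is pointwise consistent.
* The stationarity region is not a countable intersection of open sets. It therefore cannot be described by any finite or countable system of inequalities between continuous functions of the coefficients.
* With two unknown parameters, stationarity implies no rate of mixing, and geometric mixing cannot be tested consistently among the stationary models. A confidence interval for a stationary probability cannot have both consistent endpoints and pointwise asymptotic coverage.

The last statement may be compared with the subgeometric mixing bounds for first order threshold models in [15], and with [14], where a fully specified bound on the mixing coefficients is shown to be testable. Our conclusions pass to every model class containing the examples, including one-knot models of any order $d\ge3$. We do not settle $d=2$.

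The proofs use several existing ideas. Separating the direction of a threshold process from its size is standard [3], and Cline and Pu [7] showed that a model and its skeleton can differ in stability. In one-dimensional dynamics, Hofbauer and Keller [13] controlled typical orbits by prescribing a single orbit, and Milnor and Tresser [17] used maps with flat pieces to realize prescribed itineraries. For topological obstructions to testing, see Dembo and Peres [9]. The new step is to find such a flat piece in a third order autoregression, and to prove that the orbit of its image decides stochastic stability.

Section 2 defines the model and states the theorems. Section 3 decomposes a sample path into cycles, and Section 4 gives numerical values. The proofs are in the Appendix.

## 2. The one-knot spline autoregression

Write $x^+=\max(x,0)$ and $x^-=\max(-x,0)$, and let $\|\cdot\|$ be the sup norm. We study

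$$Y_t=\rho\left(0.2\,Y_{t-1}^++Y_{t-1}^-\right)-9.8\,\rho^2\,Y_{t-2}^+-\theta\rho^3\,Y_{t-3}^++\varepsilon_t,\qquad t\ge1, \tag{2}$$

with $7.7\le\theta\le7.8$ and $0.9\le\rho\le1.1$. Put $\lambda=(\theta,\rho)$ and $\mathbf X_t=(Y_t,Y_{t-1},Y_{t-2})$. The *impulse response* $\{y_t\}$ is the solution of (2) with all errors zero and $\mathbf X_0=(1,0,0)$.

We next define the relevant values of $\theta$. Let $g=9.8-\theta$, $J=[0.003,0.94]$ and

$$\psi_{\mathsf a}(z)=\frac{100}{100+\theta z},\qquad \psi_{\mathsf b}(z)=\frac{2-gz}{\theta+2-gz},\qquad \phi_0=\psi_{\mathsf a}\circ\psi_{\mathsf a},\qquad\phi_1=\psi_{\mathsf b}.$$

Both $\phi_0$ and $\phi_1$ are contractions of $J$. For $\omega\in\{0,1\}^{\mathbb N}$, let $\zeta(\omega,\theta)$ be the point common to all the intervals $\phi_{\omega_1}\circ\cdots\circ\phi_{\omega_k}(J)$. By Lemma A.1, the equation

$$\theta=\frac{390}{50+\psi_{\mathsf b}\{\zeta(\omega,\theta)\}} \tag{3}$$

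has a unique solution $\theta(\omega)$, and $\omega\mapsto\theta(\omega)$ is a homeomorphism onto a Cantor set $\Theta$. For $i=0,1$, let $\Theta_i$ consist of the $\theta(\omega)$ with $\omega_k=i$ for all large $k$. Both sets are dense in $\Theta$. Finally, let $\Lambda=\Theta\times[0.9,1.1]$.

We use the following assumptions.

(C1) *The errors are i.i.d. and independent of $\mathbf X_0$. They have finite variance and a fixed density $f$ that is positive, bounded and continuous.*

(C2) *The law $\nu$ of $\mathbf X_0$ does not depend on $\lambda$.*

We call $\lambda$ *stationary* if the Markov chain $\{\mathbf X_t\}$ has an invariant probability $\pi_\lambda$. In that case $\alpha_\lambda(n)$ denotes the strong mixing coefficient of the stationary chain, and $\lambda$ is *geometrically mixing* if $\alpha_\lambda(n)=O(e^{-cn})$ for some $c>0$. We call $\lambda$ *explosive* if $\liminf t^{-1}\log\|\mathbf X_t\|>0$ almost surely from every initial state.

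**Remark 1.** The errors need not be centered, so an intercept is allowed. With centered Gaussian errors, a geometrically mixing $\lambda$ satisfies Assumptions (A1)–(A4) of [22]: the components are linear on $[0,1]$, and the stationary density is continuous and positive.

**Theorem 1.** *Under Assumption* (C1), *let $\lambda\in\Lambda$.*

(a) *If $\limsup t^{-1}\log|y_t|<0$, then $\lambda$ is geometrically mixing. This is the case whenever $\theta\in\Theta_0$.*

(b) *If $\liminf t^{-1}\log|y_t|>0$, then $\lambda$ is explosive. This is the case whenever $\theta\in\Theta_1$.*

For every $\lambda\in\Lambda$ the skeleton has exponentially growing solutions (Section 3). The stability in (a) is thus produced by the errors, and the criteria of [5,10] do not apply.

A property is *generic* in a compact metric space if it holds on a dense $G_\delta$ set, that is, a dense countable intersection of open sets. By Baire's theorem, the conjunction of countably many generic properties is generic. A *test* is any sequence of measurable functions $\varphi_n(\mathbf X_0,Y_1,\ldots,Y_n)\in[0,1]$, giving the probability of rejection.

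**Theorem 2.** *Under Assumptions* (C1) *and* (C2), *let $\rho=1$.*

(a) *A generic $\theta\in\Theta$ is not stationary, and the set of stationary $\theta\in\Theta$ is not a $G_\delta$ set.*

(b) *Let $0\le\eta<1$, and suppose that a test satisfies $\limsup E_\theta\varphi_n\le\eta$ at every geometrically mixing $\theta\in\Theta$. Then a generic $\theta\in\Theta$ is not stationary and satisfies*

$$\liminf_{n\to\infty}E_\theta\varphi_n\le\eta.$$

So no test of stationarity with pointwise asymptotic level below one is consistent. Taking $\eta=0$ and replacing $\varphi_n$ by $1-\varphi_n$ gives the same conclusion when nonstationarity is the null hypothesis. No uniformity in $\theta$ is demanded, which distinguishes Theorem 2 from the familiar loss of power near a unit root.

**Remark 2.** The obstacle is not identification. For centered errors and $\rho=1$, the least squares estimator of $\theta$ has error $-\sum Y_{t-3}^+\varepsilon_t/\sum(Y_{t-3}^+)^2$. The denominator diverges almost surely, for otherwise $Y_t^+\to0$ and $Y_t\ge\varepsilon_t-o(1)$, a contradiction. The estimator is therefore strongly consistent, by the martingale strong law.

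By martingale convergence, for any prior the Bayes test is then consistent at almost every $\theta$. A result like Theorem 2 can consequently force failure only on a null set, and $\Theta$ does have Lebesgue measure zero.

The next theorem assumes that stationarity is known. Let $Q=[0,1]^3$ and $p(\lambda)=\pi_\lambda(Q)$, with $p(\lambda)=0$ if $\lambda$ is not stationary. For stationary $\lambda$, this is the limiting fraction of the sample used by the pilot estimator of [22].

**Theorem 3.** *Under Assumption* (C1), *there is a nonempty compact set $F\subset\Lambda$ of stationary parameters in which the geometrically mixing ones are dense. For data from the stationary chain, the following hold.*

(a) *For every positive sequence $r_n\to0$, a generic $\lambda\in F$ satisfies $\limsup\alpha_\lambda(n)/r_n=\infty$.*

(b) *If $E_\lambda\varphi_n\to0$ at every geometrically mixing $\lambda\in F$, then a generic $\lambda\in F$ is not geometrically mixing and satisfies $\liminf E_\lambda\varphi_n=0$.*

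(c) *If statistics $L_n$ converge in probability to $p(\lambda)$ at every geometrically mixing $\lambda\in F$, then a generic $\lambda\in F$ satisfies $\liminf P_\lambda\{L_n\le p(\lambda)\}=0$.*

The sample frequency estimates $p(\lambda)$ consistently throughout $F$. By (c), any interval that shrinks to this estimate has, at some fixed stationary parameter, coverage tending to zero along a subsequence.

## 3. Decomposition

Call $t$ an *upcrossing* if $Y_{t-1}\le0<Y_t$, and a *reset* if also $Y_{t-2}\le0$. A *cycle* runs from one upcrossing to the next. At an upcrossing put

$$x=Y_t,\qquad u=10\rho^2Y_{t-2}^+,\qquad s=x+u,\qquad z=u/s\in[0,1).$$

We call $s$ the *size* and $z$ the *direction*. Later observations depend on the past only through $(s,u)$. At a reset $z=0$, so the series continues as if started from $(Y_t,0,0)$.

Write $e_i=\varepsilon_{t+i}$, so that $Y_{t+1}=\rho(0.2x-0.1\theta u)+e_1$. Primes denote values at the next upcrossing. We distinguish three types of cycle, and obtain the following formulas by substitution in (2).

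*Type $\mathsf a$:* $Y_{t+1}\le0<Y_{t+2}$. Then

$$\binom{s'}{u'}=\mathbf A\binom su+\binom{e_2-\rho e_1}{0},\qquad \mathbf A=\rho^2\begin{pmatrix}0&0.1\theta\\10&-10\end{pmatrix}. \tag{4}$$

*Type $\mathsf b$:* $Y_{t+1}>0$ and $Y_{t+2}\le0<Y_{t+3}$. Then

$$\binom{s'}{u'}=\mathbf B\binom su+\binom{e_3-\rho e_2}{10\rho^2e_1},\qquad \mathbf B=\rho^3\begin{pmatrix}g&-g\\2&-2-\theta\end{pmatrix}. \tag{5}$$

*Type $\mathsf r$:* $Y_{t+1}\le0$ and $Y_{t+2}\le0$. The next upcrossing is then a reset. With $z^*=(10-\theta)/(10-0.9\theta)$,

$$Y_{t+3}=\rho^3(10-0.9\theta)\,s\,(z^*-z)+\rho^2e_1-\rho e_2+e_3, \tag{6}$$

and if $Y_{t+3}\le0$, then $Y_{t+4}=\rho|Y_{t+3}|+e_4$.

Cycles of types $\mathsf a$ and $\mathsf b$ do not end in a reset. Without errors, they satisfy

$$\mathsf a:\ z=\psi_{\mathsf a}(z'),\quad s'/s=0.1\rho^2\theta z;\qquad\qquad \mathsf b:\ z=\psi_{\mathsf b}(z'),\quad s'/s=\rho^3g(1-z). \tag{7}$$

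The map $z\mapsto z'$ thus has two expanding branches, separated by a flat piece of type $\mathsf r$. Type $\mathsf a$ reduces the size and type $\mathsf b$ increases it. In particular, the fixed point of $\psi_{\mathsf b}$ gives a growing solution of the skeleton.

Equation (3) is chosen so that the cycles of the impulse response have types

$$\mathsf b\,\mathsf a\,\mathsf b\;w(\omega_1)\,w(\omega_2)\cdots,\qquad w(0)=\mathsf{aa},\quad w(1)=\mathsf b. \tag{8}$$

Let $\bar s_n$ and $\bar z_n$ be its size and direction after $n$ cycles, and let $S_n=\log\bar s_n$. Let $\tau$ denote the first reset after time $0$.

From a reset of large size $R$, the series follows $Ry_t$ for a number $N$ of cycles of order $\log R$. The amplified errors then spread out its direction, which soon falls on the flat piece. The result is

$$\log Y_\tau=\log R+S_N+\text{remainder},$$

where the remainder is a small multiple of $\log R$ with high probability (Proposition A.2). Stability at large sizes is therefore decided by the remote digits of $\omega$, on which the law of a finite sample barely depends.

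## 4. Numerical example

Table 1 lists five solutions of (3), found by iteration. The classification is that of Theorem 1. It holds for all $\rho\in[0.9,1.1]$ and refers to the exact values of $\theta$.

**Table 1.** Some points of $\Theta$.

| $\omega$ | $\theta(\omega)$, rounded | Behavior |
|---|---|---|
| $1000\ldots$ | 7.7685 | geometrically mixing |
| $1111\ldots$ | 7.7728 | explosive |
| $1100\ldots$ | 7.7736 | geometrically mixing |
| $0111\ldots$ | 7.7972 | explosive |
| $0000\ldots$ | 7.7974 | geometrically mixing |

## Appendix

Assumption (C1) is in force throughout. Unless stated otherwise, $c$ and $C$ are positive constants depending only on $f$, and all bounds are uniform in $\lambda\in\Lambda$. With $U=\sum_{j\ge1}25^{-j}|\varepsilon_j|$, model (2) gives

$$\|\mathbf X_t\|\le25\|\mathbf X_{t-1}\|+|\varepsilon_t|,\qquad \|\mathbf X_t\|\le25^t(\|\mathbf X_0\|+U). \tag{A.1}$$

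### A.1. Propositions

The first two propositions are proved in Section A.3, using only the lemmas of Section A.2.

**Proposition A.1.** *There is $q_0>0$ such that, for every initial state $\mathbf x$,*

$$E_{\mathbf x}\{e^\tau\max(1,Y_\tau)\}^{q_0}\le C(1+\|\mathbf x\|).$$

*In particular, there are almost surely infinitely many resets.*

**Proposition A.2.** *Let $0<\delta\le1/24$, $R\ge R_0(\delta,f)$ and $\mathbf X_0=(R,0,0)$. There is a nonrandom $N\ge0.2\log R$ such that, with probability at least $1-CR^{-\delta}$,*

$$\tau\le3\log R,\qquad|\log Y_\tau-\log R-S_N|\le10\delta\log R,\qquad\min_{0\le t\le\tau}\|\mathbf X_t\|\ge R^\delta.$$

For $K,\epsilon>0$, define $\Lambda(K,\epsilon)=\{\lambda\in\Lambda:S_n\le K-\epsilon n\text{ for all }n\}$.

**Proposition A.3.** *Every $\lambda\in\Lambda(K,\epsilon)$ is geometrically mixing, and the restriction of $p$ to $\Lambda(K,\epsilon)$ is continuous.*

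**Proof.** Constants here may depend on $K$ and $\epsilon$. Take $\delta=\min(1/24,\epsilon/60)$. From a reset of large size $R$, the event $H$ of Proposition A.2 implies $Y_\tau\le e^KR^{1-2\delta}\le R^{1-\delta}$ and $e^{\delta\tau/6}\le R^{\delta/2}$. On $H^c$, use Hölder's inequality and Proposition A.1. For $q<q_0$ this gives

$$E\{e^{\delta\tau/6}\max(1,Y_\tau)\}^q\le R^{q(1-\delta/2)}+(CR)^{q/q_0}(CR^{-\delta})^{1-q/q_0}.$$

For sufficiently small $q$, the right side is at most $R^q$ for all $R$ above some $R_1>1$.

Let $D$ be the set of reset states of size at most $R_1$, and $\tau_D\ge1$ the return time to $D$. Apply Lemma A.4 on the set of reset states, with $V=\max(1,Y_t)^q$, and use Proposition A.1 for the first excursion from $D$. We obtain

$$\sup_{\mathbf x\in D}E_{\mathbf x}e^{q\delta\tau_D/6}\le C. \tag{A.2}$$

On $D$ the three-step transition density depends only on $Y_t\in(0,R_1]$ and is bounded below on $Q$. Hence $D$ is small, and Lemma A.5 gives geometric mixing.

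The same lemma, with (A.1), gives

$$\pi_\lambda(|Y_0|>r)\le\sum_{t\ge1}\min\left[Ce^{-ct},\,P\{25^t(R_1+U)>r\}\right].$$

The right side tends to zero as $r\to\infty$, so the laws $\pi_\lambda$, $\lambda\in\Lambda(K,\epsilon)$, are tight. If $\lambda_k\to\lambda$ in this set, every weak limit of $\pi_{\lambda_k}$ is invariant for $\lambda$ by Lemma A.2(i), and so equals $\pi_\lambda$. Since $\pi_\lambda$ has a density, $p(\lambda_k)\to p(\lambda)$. □

**Proof of Theorem 1.** By Lemma A.1(ii), the hypotheses of (a) and (b) are equivalent to $\limsup S_n/n<0$ and $\liminf S_n/n>0$, respectively. By Lemma A.1(iii), they hold for $\theta\in\Theta_0$ and $\theta\in\Theta_1$, respectively. Part (a) now follows from Proposition A.3.

For (b), constants may depend on $\lambda$. For small $\delta$ and large $R$, the event of Proposition A.2 implies $Y_\tau\ge R^{1+\delta}$. From a reset of size at least $R_*$, these events occur in all successive excursions with probability at least

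$$1-C\sum_{j\ge0}R_*^{-\delta(1+\delta)^j},$$

which exceeds $1/2$ for large $R_*$.

When they all occur, let $R_j$ be the size at the start of excursion $j$. That excursion ends by time $3\sum_{i\le j}\log R_i\le C\log R_j$, and during it $\log\|\mathbf X_t\|\ge\delta\log R_j$. Hence the shift-invariant event $\mathcal E=\{\liminf t^{-1}\log\|\mathbf X_t\|>0\}$ occurs.

From a reset of size below $R_*$, a reset of size above $R_*$ occurs three steps later with probability bounded below. The conditional probability of $\mathcal E$ is thus at least $c$ at each of the infinitely many resets. Lévy's zero–one law gives $P(\mathcal E)=1$. □

**Proof of Theorem 2.** By Lemma A.2(i), $P_\theta(\mathbf X_n\in Q)$ and $E_\theta\varphi_n$ are continuous in $\theta$. The former tends to zero on the dense set $\Theta_1$, so its lower limit is generically zero by Lemma A.3. At a stationary parameter it has a positive limit, by Lemma A.2(ii). Hence a generic $\theta$ is not stationary.

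The stationary set contains the dense set $\Theta_0$. If it were a $G_\delta$ set, it would be generic too, which is impossible. This proves (a). For (b), apply Lemma A.3 to $E_\theta\varphi_n$ and the dense set $\Theta_0$. □

Theorem 3 needs an intermediate value property. Let $\Lambda_0=\Theta_0\times(0.9,1.1)$.

**Proposition A.4.** *If $\lambda\in\Lambda_0$ and $0<y<p(\lambda)$, then every neighborhood of $\lambda$ contains a $\lambda'\in\Lambda_0$ with $p(\lambda')=y$.*

**Proof.** Write $\lambda=(\theta(\omega),\rho)$, and let $G_k$ and $C_1$ be as in Lemma A.1(iii). Fix $\epsilon\in(0,0.1)$ with $\rho e^\epsilon<1.1$. Since $\omega$ is eventually zero, $G_k(\omega,\rho)\le K-\epsilon k$ for some $K$ and all $k$.

Given $j$, let $\omega'$ agree with $\omega$ in its first $j$ digits. For $k\ge j$, set

$$\omega'_{k+1}=0\quad\text{if }\ G_k(\omega'_1\cdots\omega'_k00\ldots,\rho)>-\epsilon k,\qquad\omega'_{k+1}=1\quad\text{otherwise}.$$

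The sequence $H_k=G_k(\omega',\rho)+\epsilon k$ has bounded increments, and $H_k\le K+C_1$ for $k\le j$. For $k\ge j$, it decreases when $H_k>C_1$ and increases by at least $0.1$ when $H_k<-C_1$. So $H_k$ is bounded below, and it is bounded above by a constant independent of $j$. It follows that

$$G_k(\omega',\rho e^\epsilon)\ge H_k+2\epsilon k,$$

and $(\theta(\omega'),\rho e^\epsilon)$ is explosive.

For $l>j$, let $\omega''$ consist of the first $l$ digits of $\omega'$ followed by zeros. Lemma A.1(iii) gives $G_k(\omega'',\rho)\le K'-\epsilon k$ for all $k$, with $K'$ independent of $j$ and $l$. Each block of (8) has at most two cycles, so $\lambda$ and all the points $(\theta(\omega''),\rho)$ lie in one set $\Lambda(K'',\epsilon/2)$.

By Proposition A.3, for large $j$ we have $p(\theta(\omega''),\rho)>y$ for every $l>j$. By Lemma A.2(iii), we may then choose $l$ so that $p(\theta(\omega''),\rho e^\epsilon)<y$.

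As $\omega''$ is eventually zero, the segment $\{\theta(\omega'')\}\times[\rho,\rho e^\epsilon]$ lies in $\Lambda_0$ and in one set $\Lambda(K''',0.05)$. Thus $p$ is continuous on it and takes the value $y$. Choosing $\epsilon$ small and then $j$ large places the segment in the given neighborhood. □

**Proof of Theorem 3.** Choose $p_0>0$ such that $F_0=\{\lambda\in\Lambda_0:p(\lambda)>p_0\}$ is nonempty, and let $F$ be its closure. The points of $F_0$ are geometrically mixing. By upper semicontinuity, $p\ge p_0$ on $F$, so every point of $F$ is stationary.

The sets $\{p<p_0+1/k\}$ are open in $F$, and they are dense by Proposition A.4. Therefore

$$p(\lambda)=p_0\quad\text{for generic }\lambda\in F. \tag{A.3}$$

(a) For $n\ge3$, let $h_n(\lambda)=\min_{\mathbf x\in Q}P_{\lambda,\mathbf x}(\mathbf X_n\in Q)$. By Lemma A.2, $h_n$ is continuous and converges to $p$ on $F$. The open sets $\bigcup_{n\ge k}\{h_n>p_0+\sqrt{r_n}\}$ all contain $F_0$. Hence, for generic $\lambda$ and infinitely many $n$,

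$$\alpha_\lambda(n)\ge P_\lambda(\mathbf X_0\in Q,\mathbf X_n\in Q)-p_0^2\ge p_0\{h_n(\lambda)-p_0\}>p_0\sqrt{r_n}.$$

(b) Let $\nu$ be the standard normal law on $\mathbb R^3$. The path laws started from $\nu$ and from $\pi_\lambda$ are mutually absolutely continuous. So along any subsequence, $E\varphi_n\to0$ under one if and only if it does under the other. Under $\nu$ the expectation is continuous in $\lambda$, and Lemma A.3 applies with the dense set $F_0$. Combine this with (a) for $r_n=1/n$.

(c) The expectation of $\varphi_n=1\{L_n\le p_0\}$ tends to zero on $F_0$. Apply the argument for (b), and then (A.3). □

### A.2. Preliminaries

**Lemma A.1.** (i) *Equation* (3) *has a unique solution in $[7.7,7.8]$, and $7.76\le\theta(\omega)\le7.7996$. The map $\omega\mapsto\theta(\omega)$ is injective. If $\omega$ and $\omega'$ share their first $k$ digits, then $|\theta(\omega)-\theta(\omega')|\le C(0.28)^k$.*

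(ii) *The cycles of the impulse response have the types* (8). *If $t_n$ is the time at which its $n$th cycle ends, with $t_0=0$, then $c\bar s_n\le|y_t|\le C\bar s_n$ for $t_n\le t\le t_{n+1}$.*

(iii) *Let $G_k(\omega,\rho)$ be the value of $S_n$ at the end of the block $w(\omega_k)$, with $G_0=S_3$. Then:*

* *$G_k-G_{k-1}$ lies in $[-C,-0.1]$ if $\omega_k=0$, and in $[0.1,C]$ if $\omega_k=1$;*
* *$G_k(\omega,\rho')-G_k(\omega,\rho)\ge3k\log(\rho'/\rho)$ for $\rho'\ge\rho$;*
* *$|G_k(\omega,\rho)-G_k(\omega',\rho)|\le C_1$, an absolute constant, if $\omega$ and $\omega'$ share their first $k$ digits.*

**Proof.** For $7.7\le\theta\le7.8$, direct evaluation gives

$$\psi_{\mathsf b}(J)\subset[0.003,0.21],\qquad\psi_{\mathsf a}(J)\subset[0.927,0.9998],\qquad\phi_0(J)\subset[0.927,0.934].$$

On $[0,1]$ we have $|\partial_z\psi_{\mathsf a}|\le0.078$ and $|\partial_\theta\psi_{\mathsf a}|\le0.01$. On $J$, where $2-gz>0$,

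$$|\partial_z\psi_{\mathsf b}|=\frac{g\theta}{(\theta+2-gz)^2}\le0.28,\qquad|\partial_\theta\psi_{\mathsf b}|=\frac{|9.8z-2|}{(\theta+2-gz)^2}\le0.13.$$

Thus $\zeta$ is well defined, and for sequences sharing $k$ digits,

$$|\zeta(\omega,\theta)-\zeta(\omega',\theta')|\le0.28^k+0.2|\theta-\theta'|. \tag{A.4}$$

Note that $\psi_{\mathsf b}\{\zeta(\omega,\theta)\}=\zeta(1\omega,\theta)$. The right side of (3) therefore maps $[7.7,7.8]$ into $[7.76,7.7996]$ with Lipschitz constant below $0.04$. This proves (i) except for injectivity, which follows from (ii) because the word (8) determines $\omega$.

For (ii) we may take $\rho=1$, since $y_t(\theta,\rho)=\rho^ty_t(\theta,1)$. Write (8) as $\sigma_1\sigma_2\cdots$. Equation (3) says that $2/g=\psi_{\mathsf a}\circ\psi_{\mathsf b}(\zeta)$, and $\psi_{\mathsf b}(2/g)=0$. Hence there are numbers $z_0=0$ and $z_n\in J\cup\psi_{\mathsf a}(J)\subset[0.003,0.9998]$, $n\ge1$, with $z_{n-1}=\psi_{\sigma_n}(z_n)$.

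Suppose that the direction at an upcrossing $t$ is $z_{n-1}$. Let $(s',u')$ be the image of $(s,u)$ under the matrix of type $\sigma_n$. Then $u'=z_ns'$, and $x$, $s$ and $s'$ are comparable. If $\sigma_n=\mathsf a$, then

$$y_{t+1}=0.02u'-s'\le-0.98s',\qquad y_{t+2}=(1-z_n)s'.$$

If $\sigma_n=\mathsf b$, then

$$y_{t+1}=z_ns'/10,\qquad y_{t+2}\le-9x,\qquad y_{t+3}=(1-z_n)s'.$$

So the cycle has type $\sigma_n$, obeys the stated bounds, and ends with direction $z_n$. Induction proves (ii), with $\bar z_n=z_n$.

By (7), these cycles multiply the size by a factor in $[0.57,0.944]$ for type $\mathsf a$, and in $[1.15,2.8]$ for type $\mathsf b$. This gives the first assertion of (iii). The second holds because each block lasts at least three steps. For the third, (i) and (A.4) show that the two sets of directions in block $j\le k$ differ by at most $C(0.28)^{k-j}$. The logarithms of the factors in (7) are Lipschitz in $(z,\theta)$ on the ranges used, so the differences have a bounded sum. □

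**Lemma A.2.** (i) *The law of $(Y_1,\ldots,Y_n)$ given $\mathbf X_0=\mathbf x$ is continuous in $(\lambda,\mathbf x)$ in total variation. The chain is Lebesgue-irreducible and aperiodic.*

(ii) *If $\lambda$ is stationary, then $\pi_\lambda$ is unique and has a positive continuous density, and $P_{\lambda,\mathbf x}(\mathbf X_n\in Q)\to p(\lambda)>0$ locally uniformly in $\mathbf x$.*

(iii) *The function $p$ is upper semicontinuous.*

**Proof.** The conditional density of $(Y_1,\ldots,Y_n)$ is a product of values of $f$. It is positive, bounded and jointly continuous. Scheffé's lemma gives (i), and the case $n=3$ gives the density in (ii).

An aperiodic $\pi$-irreducible chain with invariant probability $\pi$ has no other invariant probability, and converges to $\pi$ in total variation from $\pi$-almost every state [23, Theorem 1]. By (i), the functions $\mathbf x\mapsto P_{\lambda,\mathbf x}(\mathbf X_n\in Q)$, $n\ge3$, are equicontinuous. This completes (ii).

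For (iii), let $\lambda_k\to\lambda$ and $p(\lambda_k)\to y>0$. Along a subsequence, $\pi_{\lambda_k}$ converges vaguely to a measure $\mu$ of mass at most one, with $\mu(Q)\ge y$. Denote the transition kernel by $\mathsf P_\lambda$. For continuous $h\ge0$ with compact support, $\mathsf P_{\lambda_k}h\to\mathsf P_\lambda h$ locally uniformly, so

$$\mu h=\lim\pi_{\lambda_k}\mathsf P_{\lambda_k}h\ge\mu\mathsf P_\lambda h.$$

Since $\mu$ and $\mu\mathsf P_\lambda$ have the same finite mass, they are equal. Thus $\lambda$ is stationary and $p(\lambda)=\mu(Q)/\mu(\mathbb R^3)\ge y$. □

**Lemma A.3.** *Let $a_n$ be continuous functions on a compact metric space. If $\liminf a_n\le\eta$ on a dense set, then this holds generically.*

**Proof.** The set in question is $\bigcap_k\bigcup_{n\ge k}\{a_n<\eta+1/k\}$. □

The next lemma is a form of the state-dependent drift criterion of [16, Chapter 19].

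**Lemma A.4.** *Let $D\subset W$ be sets of states, $V\ge1$ a function on $W$, and $\kappa>0$. Suppose that from each $\mathbf x\in W\setminus D$ there is a finite stopping time $T\ge1$, measurable in $\mathbf x$, with $\mathbf X_T\in W$ and $E_{\mathbf x}e^{\kappa T}V(\mathbf X_T)\le V(\mathbf x)$. Then $E_{\mathbf x}e^{\kappa\tau_D}\le V(\mathbf x)$ on $W\setminus D$.*

**Proof.** Concatenate these stopping times to get $T_1,T_2,\ldots$, stopping when $\mathbf X_{T_j}\in D$. Then $e^{\kappa T_j}V(\mathbf X_{T_j})$ is a supermartingale. Since $\tau_D\le\lim T_j$, Fatou's lemma gives the result. □

**Lemma A.5** ([16, Theorems 10.0.1 and 15.0.1]; [19, Theorem 2.1]). *Let an irreducible aperiodic chain have a small set $D$ with $\sup_{\mathbf x\in D}E_{\mathbf x}e^{\kappa\tau_D}<\infty$ for some $\kappa>0$. Then it has an invariant probability $\pi$, which satisfies*

$$\pi(\cdot)=\int_DE_{\mathbf x}\sum_{t=1}^{\tau_D}1\{\mathbf X_t\in\cdot\}\,\pi(d\mathbf x).$$

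*Moreover, $\int\|\mathsf P^n(\mathbf x,\cdot)-\pi\|_{TV}\,\pi(d\mathbf x)$, which bounds $\alpha(n)$, decays geometrically.*

Fix a large absolute constant $C_0$. Given $M\ge0$, call a cycle *regular* if $s\ge C_0M$ and $|e_1|,\ldots,|e_4|\le M$. Error-free cycles are regular with $M=0$. Define the cone $\mathcal K=\{(\dot s,\dot u):|\dot s|\le|\dot u|/2,\ \dot u\ne0\}$.

**Lemma A.6.** *A regular cycle has type $\mathsf a$, $\mathsf b$ or $\mathsf r$. For types $\mathsf a$ and $\mathsf b$, the corresponding matrix maps each $(\dot s,\dot u)\in\mathcal K$ to some $(\dot s',\dot u')\in\mathcal K$, and*

$$\frac14\le\frac{s'}s\le4,\qquad|\dot u'|\ge4|\dot u|,\qquad4\le\frac{|\dot u'|/s'}{|\dot u|/s}\le80.$$

**Proof.** If $Y_{t+1}\le0$, the type is $\mathsf a$ or $\mathsf r$. If $Y_{t+1}>0$, then $u<0.26x+1.5M$, so $x\ge s/2$. Using $g\ge2.0004$ and taking $C_0$ large, we get

$$Y_{t+2}\le-9\rho^2x+2M<0,\qquad Y_{t+3}\ge\rho^3(g-2)x-15M>0.$$

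The type is then $\mathsf b$, and (5) with $g\le2.04$ gives $s/4\le s'\le2.1\rho^3s$. For type $\mathsf a$, the inequality $Y_{t+2}>0$ gives $x<0.078u+0.3M$. Hence $u\ge s/2$, and (4) gives $s/4\le s'\le\rho^2s$.

For a vector in $\mathcal K$ with $|\dot u|=1$, the matrix $\mathbf A$ gives $|\dot s'|\le0.78\rho^2$ and $5\rho^2\le|\dot u'|\le20$. The matrix $\mathbf B$ gives $|\dot s'|\le3.1\rho^3$ and $8.7\rho^3\le|\dot u'|\le20$. The assertions follow. □

Let time $0$ be an upcrossing, with a fixed state, and write $s_j,u_j,z_j$ for the values after $j$ cycles. For $\sigma\in\{\mathsf a,\mathsf b\}^n$, let $E_\sigma$ be the event that the first $n$ cycles are regular and have types $\sigma$. On $E_\sigma$, the pairs $(s_j,u_j)$, $j\le n$, are fixed affine functions of the errors, by (4) and (5).

**Lemma A.7.** *Let $j\le n$, and let $\varepsilon_i$ be an error within the first $j$ cycles of $\sigma$. Suppose that the derivative $(\dot s_j,\dot u_j)$ of $(s_j,u_j)$ with respect to $\varepsilon_i$ lies in $\mathcal K$, and that $|\dot u_j|\ge\beta s_j$ on $E_\sigma$ for some $\beta>0$. Then, for every interval $I$,*

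$$P(E_\sigma,\ z_n\in I)\le2\|f\|_\infty\,|I|\,\beta^{-1}4^{j-n}.$$

**Proof.** Fix the other errors. The event $E_\sigma$ is defined by finitely many linear inequalities, so it confines $\varepsilon_i$ to an interval. On this interval, $z_n$ has derivative $(\dot u_n-z_n\dot s_n)/s_n$. By Lemma A.6, the derivative has constant sign and modulus at least $\beta4^{n-j}/2$. Integrate $f$ over the preimage of $I$. □

### A.3. Proofs of Propositions A.1 and A.2

**Proof of Proposition A.1.** Start first from an upcrossing of size $s_0$, and let $\sigma$ have length $n\ge2$. Differentiate with respect to $\varepsilon_1$ if $\sigma$ begins with $\mathsf b$ or $\mathsf{aa}$, and with respect to $\varepsilon_3$ if it begins with $\mathsf{ab}$. In each case, (4) and (5) give $(\dot s_2,\dot u_2)\in\mathcal K$ and $|\dot u_2|\ge1$. As $s_2\le16s_0$ on $E_\sigma$, Lemma A.7 yields

$$\sum_{\sigma\in\{\mathsf a,\mathsf b\}^n}P(E_\sigma)\le Cs_02^{-n}. \tag{A.5}$$

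Now start from any $\mathbf x$ with $R=\|\mathbf x\|$ large. Put $M=R^{1/4}$, $n=\lceil2\log_2R\rceil$ and $T=3n+20$. Let $T'$ be the first $t\ge1$ that is a reset or has $\|\mathbf X_t\|\le\sqrt R$. We claim that

$$P_{\mathbf x}(T'>T)\le R^{-1/4}. \tag{A.6}$$

Outside an event of probability $CT/M^2$, all errors up to time $T$ are bounded by $M$. Within that period, the following then hold.

* If $Y_t,Y_{t+1},Y_{t+2}$ are positive, then $Y_{t+1}\le0.2\rho Y_t+M$ and $0<Y_{t+2}\le-9\rho^2Y_t+2M$. Hence $\|\mathbf X_{t+2}\|\le CM$.
* If $Y_t,\ldots,Y_{t+5}$ are nonpositive, each of the last three is at least its error term. Hence $\|\mathbf X_{t+5}\|\le M$.
* If $t$ is an upcrossing with $s<C_0M$, then $\|\mathbf X_{t+2}\|\le CM$.

Suppose also that $T'>T$. The first two facts give an upcrossing by time $8$, of size at most $CR$. The third shows that the next $n$ cycles are regular. None has type $\mathsf r$, since that would produce a reset or six nonpositive values within six steps. By the Markov property and (A.5), all this has probability at most $CR2^{-n}\le C/R$. This proves (A.6).

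Let $V=1$ on reset states and $V(\mathbf x)=\max(1,\|\mathbf x\|)^q$ elsewhere. By (A.1), $E\max(1,\|\mathbf X_T\|)\le R^C$. Hölder's inequality and (A.6) give

$$E_{\mathbf x}e^{\kappa(T'\wedge T)}V(\mathbf X_{T'\wedge T})\le e^{\kappa T}\left\{R^{q/2}+R^{Cq-(1-q)/4}\right\}.$$

Choose $q$ small and then $\kappa$ small. The right side is then at most $R^q$ for all $R$ above some $R_2$.

Let $D$ be the union of the reset states and the ball $\{\|\mathbf x\|\le R_2\}$. By Lemma A.4, and by taking one step first if $\mathbf x\in D$, we have $E_{\mathbf x}e^{\kappa\tau_D}\le C(1+\|\mathbf x\|)$ for all $\mathbf x$.

From the ball, define a trial as three steps followed by the wait, possibly zero, until the chain is in $D$. Its duration $L$ satisfies $Ee^{\kappa L}\le C$, and it ends in a reset with probability at least $c$. By Hölder's inequality, for a smaller $\kappa'>0$,

$$E\left[e^{\kappa'L};\ \text{the trial does not end in a reset}\right]\le1-c/2.$$

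Summing over successive trials gives $E_{\mathbf x}e^{\kappa'\tau}\le C(1+\|\mathbf x\|)$. Finally, (A.1) gives $e^\tau\max(1,Y_\tau)\le(25e)^\tau(1+\|\mathbf x\|+U)$. The Cauchy–Schwarz inequality completes the proof for small $q_0$. □

**Proof of Proposition A.2.** Put $M=R^\delta$, so that $\sqrt R\ge M^{12}$. Let $\mathcal G$ be the event that $|\varepsilon_t|\le M$ for all $t\le3\log R$. For large $R$, Chebyshev's inequality gives $P(\mathcal G^c)\le1/M$.

*Step 1: choice of $N$.* Apply (4) and (5) along the word (8). Let $\dot{\mathbf v}_n=(\dot s_n,\dot u_n)$ be the derivative with respect to $\varepsilon_1$, so that $\dot{\mathbf v}_1=(0,10\rho^2)\in\mathcal K$. Put

$$D_n=|\dot u_n|,\qquad d_n=\frac{D_n}{R\bar s_n}.$$

Then $4/R\le d_1\le6/R$. By Lemma A.6, $D_n\ge4^n$ and $4\le d_{n+1}/d_n\le80$.

Let $N$ be the first $n$ with $d_n\ge M^{-2}$. Then $d_n\le80M^{-2}\le1$ for $n\le N$. Hence $4^N\le R$ and $80^N\ge R^{11/12}$, so

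$$0.2\log R\le N\le\log_4R.$$

For $1\le n\le N$, we have both $R\bar s_n\ge R4^{-n}$ and $R\bar s_n\ge D_n\ge4^n$. Therefore

$$R\bar s_n\ge\sqrt R,\qquad0\le n\le N. \tag{A.7}$$

*Step 2: the first $N$ cycles.* We show by induction that, on $\mathcal G$, these cycles have the types (8) and

$$\|(s_n,u_n)-R\bar s_n(1,\bar z_n)\|\le CR\bar s_n/M,\qquad n\le N. \tag{A.8}$$

Suppose that the first $n$ types are correct. The error vector added in cycle $j\le n$ has norm at most $CM$. Expand it in the basis $\dot{\mathbf v}_j/D_j$, $(1,\bar z_j)$. These vectors have norm one and a determinant of modulus at least $1/2$, so both coefficients are at most $CM$ in modulus.

The later matrices carry the basis to $\dot{\mathbf v}_n/D_j$ and $(\bar s_n/\bar s_j)(1,\bar z_n)$. Both have norm at most $D_n/D_j$, because $d_j\le d_n$. The total deviation is thus at most

$$CMD_n\sum_jD_j^{-1}\le CMd_nR\bar s_n,$$

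which gives (A.8) for this $n$.

If $n<N$, the next three observations differ from $Ry_t$ by at most $C(R\bar s_n/M+M)$. By (A.7) and Lemma A.1(ii), those in the next cycle have the same signs as $y_t$ when $R$ is large. This closes the induction. In particular, the first $N$ cycles are regular and $1/2\le s_N/(R\bar s_N)\le2$.

*Step 3: reaching the flat piece.* Let $k_0=\lceil3\log_2M\rceil$. Then $3(N+k_0)+4\le3\log R$ for large $R$. On $\mathcal G$, as long as the further cycles have type $\mathsf a$ or $\mathsf b$, Lemma A.6 gives inductively, for $k\le k_0$,

$$M^5\le\frac{R\bar s_N}{8M^6}\le s_{N+k}\le8M^6R\bar s_N. \tag{A.9}$$

These cycles are therefore regular, as is the one that follows them.

Let $\sigma$ consist of the first $N$ letters of (8) and any $k$ further letters. The bound (A.8) uses only the errors of the first $N$ cycles, so it holds on $E_\sigma$. Thus $D_N\ge s_N/(2M^2)$ there. Apply Lemma A.7 with $j=N$ and sum over the $2^k$ words:

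$$P\left(\mathcal G,\ \text{cycles }N+1,\ldots,N+k\text{ have type }\mathsf a\text{ or }\mathsf b,\ z_{N+k}\in I\right)\le CM^2\,2^{-k}|I|.$$

Use this with $k=k_0$ and $I=[0,1]$. Use it also with $I=[z^*-M^{-3},z^*+M^{-3}]$ for each $0\le k<k_0$. The bounds sum to at most $C/M$.

Hence, with probability at least $1-C/M$, the event $\mathcal G$ occurs, and the first cycle of type $\mathsf r$ starts after $N+k$ cycles for some $k<k_0$, with $|z_{N+k}-z^*|>M^{-3}$.

*Step 4: the reset.* Let $t$ be the start of that cycle and $s=s_{N+k}$. By (A.9), $sM^{-3}\ge M^2$, so (6) gives $csM^{-3}\le|Y_{t+3}|\le Cs$. The reset therefore occurs at time $t+3$ or $t+4$, and $Y_\tau$ obeys bounds of the same form. Thus $\tau\le3\log R$, and by (A.9), for large $R$,

$$M^{-10}\le\frac{Y_\tau}{R\bar s_N}\le M^{10}.$$

By (A.7)–(A.9) and this bound, every upcrossing up to time $\tau$ has size at least $M^2$. Each time $t\le\tau$ lies at most three steps before such an upcrossing. So (A.1) gives $\|\mathbf X_t\|\ge cM^2-CM\ge M$. □
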